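\documentclass[letterpaper, 10pt, journal]{IEEEtran}

\usepackage{mathtools,amsfonts,amssymb,dsfont}
\usepackage{amsthm,amsmath}
\usepackage[sort,compress]{cite}

\DeclareMathOperator{\TR}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand\OO{\mathcal O}
\newcommand\T{\mathcal{T}}
\newcommand\Ind{\mathds{1}}
\newcommand\reals{\mathds{R}}
\newcommand\EXP{\mathds{E}}
\newcommand\TRANS{\top}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A Short Proof of Strong Consistency and Rate of Convergence of
Switched Least Squares for Autonomous Markov Jump Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the identification of an autonomous Markov jump
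linear system (MJS) from one fully observed trajectory. Sayedana, Afshari,
Caines, and Mahajan showed that, for a system which is stable in the average
sense, the switched least squares error at time $T$ is almost surely
$\OO(\sqrt{\log(T)/T})$. Their proof rests on the Lai--Wei theorem for
stochastic regression. We give a short, self-contained proof of their
data-dependent and data-independent rates. It consists of one scalar
martingale estimate, applied three times, and the only limit theorem it needs
is that a nonnegative supermartingale is almost surely bounded. The argument
also replaces $\log T$ by $(\log T)^{\delta}$ for any $\delta>2/\alpha$, where
$\alpha>2$ is the order of the conditional moment assumed of the noise.
\end{abstract}

\section{Introduction}

A Markov jump linear system (MJS) is a linear system whose dynamics matrix is
selected at each time by a finite Markov chain. Such models describe plants
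subject to failures, packet losses, and other abrupt
changes~\cite{costa}. When the matrices are unknown and the mode is observed,
the natural way to learn them is to solve one least squares problem per mode.

For systems without switching, the almost sure theory of least squares is
classical. Lai and Wei~\cite{lai1982} bounded the error of a stochastic
regression in terms of the extreme eigenvalues of its empirical covariance, and
treated linear dynamical systems in~\cite{lai1985}. Wei~\cite{wei1985,wei1987}
obtained finer growth bounds for scalar martingale transforms under a
conditional moment of order greater than two. Integer powers of normalized
martingale transforms were studied by Bercu~\cite{bercu2004} and by Bercu,
C\'enac, and Fayolle~\cite{bercu2008}. The latter paper also observes that the
vector problem resembles the scalar one when all eigenvalues of the covariance
grow at the same speed.

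For systems with switching, high-probability guarantees are available for mean
square stable MJS~\cite{sattar} and for nonlinear systems with i.i.d.\
modes~\cite{wang}, in both cases with independent sub-Gaussian noise. Sayedana,
Afshari, Caines, and Mahajan~\cite{sayedana} obtained almost sure guarantees
with martingale difference noise, assuming only stability in the average sense.
They estimate the empirical covariance of each mode and then invoke the
Lai--Wei theorem. We know of no other proof of their result.

\subsection{Contributions}
\begin{itemize}
\item We prove the main results of~\cite{sayedana} (Theorems~1 and~2 and
Corollary~1 there) from first principles. We do not use the Lai--Wei theorem,
the martingale strong law, or the ergodic theorem. A single scalar estimate,
Lemma~\ref{lem:scalar}, controls both the excitation of each mode and the
estimation error.
\item Estimates of this type go back to Wei~\cite{wei1985,wei1987}, and we do
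not claim the statement as new. We derive it in a few lines from convexity, a
crude form of an inequality of Rio~\cite{rio}, and the stopping argument of
Robbins and Siegmund~\cite{robbins}. Both of these are proved below.
\item The proof improves the rates of~\cite{sayedana} from $\OO(\cdot)$ to
$o(\cdot)$. It also supplies a step that is only asserted there: the noise
remains exciting when it is sampled just before the visits to a given mode.
\end{itemize}

\subsection{Organization}
Sec.~\ref{sec:model} contains the model and the statements, and
Sec.~\ref{sec:proofs} contains the complete proof. Sec.~\ref{sec:discussion}
compares it with the earlier proof and explains the role of independence.
Sec.~\ref{sec:conclusion} concludes.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|A\|_\infty$
for the largest absolute value of an entry $A(j,l)$ of $A$, so that
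$\|A\|_\infty\le\|A\|$. For symmetric matrices, $\lambda_{\min}$ and
$\lambda_{\max}$ are the extreme eigenvalues and $\succeq$ is the semidefinite
order. We abbreviate $(x_0,\dots,x_t)$ to $x_{0:t}$ and the entire sequence to
$x_{0:\infty}$. Sums over $t<T$ start at $t=0$. The symbols $\OO(\cdot)$ and
$o(\cdot)$ refer to almost every sample path, so implied constants may be
random. For matrices they refer to the norm.

\section{System model and problem formulation}\label{sec:model}

The mode $\{s_t\}_{t\ge0}$ is an irreducible and aperiodic Markov chain on
$\mathcal S=\{1,\dots,k\}$, with arbitrary initial law, transition matrix $P$,
and stationary distribution $\pi_\infty$. Starting from a deterministic $x_0$,
the state $x_t\in\reals^n$ obeys
\begin{equation}\label{eq:model}
  x_{t+1}=A_{s_t}x_t+w_t,\quad t\ge0,
\end{equation}
where $A_1,\dots,A_k\in\reals^{n\times n}$ and the noise process
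$\{w_t\}_{t\ge0}$ is independent of the chain. Put
$\mathcal F_{t-1}=\sigma(x_{0:t},s_{0:t})$ and
$W_T=\sum_{t<T}w_tw_t^\TRANS$. The two assumptions of~\cite{sayedana} are as
follows.

\begin{assumption}\label{ass:noise}
Each $w_t$ is integrable, with $\EXP[w_t\mid\mathcal F_{t-1}]=0$. For some
$\alpha>2$ and some matrix $C\succ0$, almost surely,
\[
  \sup_{t\ge0}\EXP\big[\|w_t\|^\alpha\mid\mathcal F_{t-1}\big]<\infty,
  \qquad \liminf_{T\to\infty}W_T/T=C.
\]
\end{assumption}

\begin{assumption}[Stability in the average sense]\label{ass:stab}
Almost surely, $\sum_{t<T}\|x_t\|^2=\OO(T)$.
\end{assumption}

The matrix lower limit is understood in the sense of quadratic forms. We only
need that $\liminf_T v^\TRANS W_Tv/T\ge v^\TRANS Cv$ for all $v$. Since
$w_t=x_{t+1}-A_{s_t}x_t$, Assumption~\ref{ass:stab} makes $W_T/T$ bounded, and
each of its limit points dominates $C$. Thus, almost surely,
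\begin{equation}\label{eq:noise}
  \sum_{t<T}\|w_t\|^2=\OO(T),\qquad
  \liminf_{T\to\infty}\frac{\lambda_{\min}(W_T)}{T}>0.
\end{equation}

\begin{remark}
Independence of the noise and the chain is not among the numbered assumptions
of~\cite{sayedana}, but it is explicitly invoked in the proof of
Proposition~1-(P2) there. We therefore include it in the model.
Example~\ref{ex:indep} shows that the results are false if it is simply
dropped. The $w_t$ need not be independent of one another.
\end{remark}

\subsection{System identification and switched least squares estimates}
Let $\T_{i,T}=\{t<T: s_t=i\}$ and $X_{i,T}=\sum_{t\in\T_{i,T}}x_tx_t^\TRANS$.
(Including $t=T$ in $\T_{i,T}$ shifts $T$ by one and changes none of the
results.) Given $(x_{0:T},s_{0:T})$, the switched least squares estimate of
$\theta^\TRANS=[A_1,\dots,A_k]$ is
$\hat\theta_T^\TRANS=[\hat A_{1,T},\dots,\hat A_{k,T}]$, where
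\[
  \hat A_{i,T}\in\argmin_{A\in\reals^{n\times n}}
  \sum_{t\in\T_{i,T}}\|x_{t+1}-Ax_t\|^2 .
\]
When $X_{i,T}$ is invertible, the minimizer is unique and the normal equations
give
\begin{equation}\label{eq:error}
  \hat A_{i,T}-A_i=\Big(\sum_{t\in\T_{i,T}}w_tx_t^\TRANS\Big)X_{i,T}^{-1}.
\end{equation}

\subsection{The main results}
Each statement below implies the one with the same number in~\cite{sayedana}.

\begin{theorem}\label{thm:1}
Let Assumptions~\ref{ass:noise} and~\ref{ass:stab} hold, and let
$i\in\mathcal S$ and $\delta\in(2/\alpha,1)$. Almost surely, $X_{i,T}$ is
invertible for all large $T$ and
\begin{equation}\label{eq:rate}
  \|\hat A_{i,T}-A_i\|_\infty=\OO\Big(\sqrt{(\log T)^\delta/T}\Big).
\end{equation}
In particular, $\hat A_{i,T}\to A_i$ a.s. Moreover,
\begin{equation}\label{eq:data}
  \|\hat A_{i,T}-A_i\|_\infty
  =o\Bigg(\sqrt{\frac{\log\lambda_{\max}(X_{i,T})}
  {\lambda_{\min}(X_{i,T})}}\Bigg)\quad\text{a.s.}
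\end{equation}
\end{theorem}

\begin{corollary}\label{cor:1}
Under the same assumptions, for every $i\in\mathcal S$,
\[
  \|\hat A_{i,T}-A_i\|_\infty=o\Big(\sqrt{\log(T)/|\T_{i,T}|}\Big)
  \quad\text{a.s.}
\]
\end{corollary}

\begin{theorem}\label{thm:2}
Let $\pi^*=\min_j\pi_\infty(j)$. Under the same assumptions, almost surely, for
all large $T$ and all $i\in\mathcal S$,
\[
  \|\hat A_{i,T}-A_i\|_\infty\le\sqrt{\frac{\log T}{\pi_\infty(i)T}},
  \quad
  \|\hat\theta_T-\theta\|_\infty\le\sqrt{\frac{\log T}{\pi^*T}}.
\]
Hence $\hat\theta_T$ is strongly consistent.
\end{theorem}

The constant in Theorem~\ref{thm:2} equals one, so it depends on neither the
chain nor the horizon, as required in~\cite{sayedana}. The time from which the
bounds hold is random.

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Preliminary results}
In this subsection, $\{\mathcal G_t\}_{t\ge0}$ is any filtration and
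$\EXP_t=\EXP[\,\cdot\mid\mathcal G_t]$. The first lemma is a special case of
the Robbins--Siegmund theorem~\cite{robbins}.

\begin{lemma}\label{lem:rs}
Let $\{Y_t\}$ and $\{\beta_t\}$ be nonnegative and adapted, with $Y_0=0$,
$\EXP_t[Y_{t+1}]\le Y_t+\beta_t$, and $\sum_t\beta_t<\infty$ a.s. Then
$\sup_tY_t<\infty$ a.s.
\end{lemma}
\begin{proof}
For an integer $K\ge1$, let $\tau$ be the first $t$ with
$\sum_{r\le t}\beta_r>K$. The process $Y_t+K-\sum_{r<t}\beta_r$, stopped at
$\tau$, is a nonnegative supermartingale and so is a.s.\ bounded. Almost
surely, $\tau=\infty$ for some $K$.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $\alpha>2$ and $\delta>2/\alpha$. Let $z_t$ be $\mathcal G_t$-measurable
and $\xi_t$ be $\mathcal G_{t+1}$-measurable real random variables, with
$\EXP_t[\xi_t]=0$ and $\sup_t\EXP_t[|\xi_t|^\alpha]<\infty$ a.s. Put
$M_T=\sum_{t<T}z_t\xi_t$ and $V_T=e+\sum_{t<T}z_t^2$. Then
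\[
  M_T^2=\OO\big(V_T(\log V_T)^\delta\big)\quad\text{a.s.}
\]
\end{lemma}
\begin{proof}
Put $p=\alpha/2>1$. If $\xi$ has mean zero and
$c=\alpha^2\EXP[(1+|\xi|)^\alpha]$ is finite, then
\begin{equation}\label{eq:step}
  \EXP\big[|a+b\xi|^\alpha\big]\le(a^2+cb^2)^p,\quad a,b\in\reals.
\end{equation}
Indeed, if $|a|\le|b|$, the left side is at most $c|b|^\alpha\le(cb^2)^p$,
since $c\ge1$. Otherwise, rescale so that $a=1$ and $|b|<1$. Taylor's formula
gives
\[
  |1+b\xi|^\alpha\le1+\alpha b\xi+\alpha^2b^2(1+|\xi|)^\alpha,
\]
and the right side has mean $1+cb^2\le(1+cb^2)^p$.

Now let $c_t=\alpha^2\EXP_t[(1+|\xi_t|)^\alpha]$, $U_t=M_t^2/V_t$, and
$\gamma_t=z_t^2/V_{t+1}=1-V_t/V_{t+1}$. Since $M_t$, $z_t$, and $V_{t+1}$ are
$\mathcal G_t$-measurable,
\begin{align*}
  \EXP_t[U_{t+1}^p]
  &\stackrel{(a)}{\le}\Big(\frac{M_t^2+c_tz_t^2}{V_{t+1}}\Big)^p
  =\big((1-\gamma_t)U_t+\gamma_tc_t\big)^p\\
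  &\stackrel{(b)}{\le}U_t^p+\gamma_tc_t^p,
\end{align*}
where $(a)$ is \eqref{eq:step} for the conditional law of $\xi_t$ and $(b)$
follows from convexity. As $V_t$ is nondecreasing, the process
$Y_t=U_t^p/(\log V_t)^{p\delta}$ satisfies $\EXP_t[Y_{t+1}]\le Y_t+\beta_t$
with $\beta_t=c_t^p\gamma_t/(\log V_{t+1})^{p\delta}$. Because
$\gamma_t=(V_{t+1}-V_t)/V_{t+1}$ and $p\delta>1$,
\[
  \sum_t\beta_t\le\Big(\sup_tc_t^p\Big)
  \int_e^\infty\frac{dv}{v(\log v)^{p\delta}}<\infty\quad\text{a.s.}
\]
By Lemma~\ref{lem:rs}, $Y_T^{1/p}=M_T^2/(V_T(\log V_T)^\delta)$ is a.s.\
bounded.
\end{proof}

\subsection{Growth of the empirical covariance}
Fix $i\in\mathcal S$ and $\delta\in(2/\alpha,1)$, and write
$I_t=\Ind\{s_t=i\}$. From now on, let
$\mathcal G_t=\sigma(w_{0:t-1},s_{0:\infty})$, so that the whole mode sequence
is known in advance. By~\eqref{eq:model},
$\mathcal F_{t-1}=\sigma(w_{0:t-1},s_{0:t})$. By independence, $w_t$ therefore
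has the same conditional law given $\mathcal G_t$ as given $\mathcal F_{t-1}$.
Applying Lemma~\ref{lem:scalar} to each entry, we obtain
\begin{equation}\label{eq:cross}
  \sum_{t<T}w_tu_t^\TRANS=\OO\Big(\sqrt{T(\log T)^\delta}\Big)\quad\text{a.s.}
\end{equation}
for any $\mathcal G_t$-measurable vectors $u_t$ with
$\sum_{t<T}\|u_t\|^2=\OO(T)$.

\begin{proposition}\label{prop:cov}
Under Assumptions~\ref{ass:noise} and~\ref{ass:stab}, almost surely,\\
\textup{(\textbf{P1})} $\lambda_{\max}(X_{i,T})=\OO(T)$, and\\
\textup{(\textbf{P2})} $\liminf_{T\to\infty}\lambda_{\min}(X_{i,T})/T>0$.
\end{proposition}

\begin{proof}[Proof of (P1)]
We have
$\lambda_{\max}(X_{i,T})\le\TR(X_{i,T})\le\sum_{t<T}\|x_t\|^2=\OO(T)$.
\end{proof}

\begin{proof}[Proof of (P2)]
Since $P$ is irreducible and aperiodic, there are $L\ge1$ and $\rho>0$ with
$P^L(j,i)\ge\rho$ for all $j$. Put $u_t=I_{t+1}A_{s_t}x_t$ and, for $t\ge L$,
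\[
  \eta_t=I_{t+1}-P^L(s_{t+1-L},i).
\]
Expand $I_{t+1}x_{t+1}x_{t+1}^\TRANS$ using~\eqref{eq:model}, discard
$u_tu_t^\TRANS\succeq0$, and use $I_{t+1}\ge\rho+\eta_t$. This gives
\begin{multline}\label{eq:expand}
  I_{t+1}x_{t+1}x_{t+1}^\TRANS\succeq\rho\,w_tw_t^\TRANS\\
  +\big(w_tu_t^\TRANS+u_tw_t^\TRANS\big)+\eta_tw_tw_t^\TRANS .
\end{multline}
We sum over $L\le t<T$. The term in parentheses contributes $o(T)$, by
\eqref{eq:cross} and Assumption~\ref{ass:stab}.

For the last term we exchange the roles of the chain and the noise, so that
the entries of $w_tw_t^\TRANS$ become the weights. Since $\alpha\delta/2>1$,
Lemma~\ref{lem:rs} applies to
$Y_T=\sum_{t<T}\|w_t\|^\alpha/(t+1)^{\alpha\delta/2}$ and shows that
$\|w_t\|^2=\OO(t^\delta)$. Together with~\eqref{eq:noise}, this yields
\begin{equation}\label{eq:fourth}
  \sum_{t<T}\|w_t\|^4=\OO(T^{1+\delta})\quad\text{a.s.}
\end{equation}
Let $\mathcal H_t=\sigma(w_{0:\infty},s_{0:t+1-L})$. Then $w_t$ is
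$\mathcal H_t$-measurable, $\eta_t$ is $\mathcal H_{t+L}$-measurable, and
$|\eta_t|\le1$. Independence and the Markov property give
$\EXP[\eta_t\mid\mathcal H_t]=0$. Hence Lemma~\ref{lem:scalar} applies along
each of the $L$ progressions $t=r,r+L,r+2L,\dots$, where $L\le r<2L$, with
filtration $\mathcal H_t$, with $\xi_t=\eta_t$, and with $z_t$ an entry of
$w_tw_t^\TRANS$. Adding these $L$ bounds and using~\eqref{eq:fourth} and
$\delta<1$, we get
\[
  \sum_{L\le t<T}\eta_tw_tw_t^\TRANS
  =\OO\Big(\sqrt{T^{1+\delta}(\log T)^\delta}\Big)=o(T)\quad\text{a.s.}
\]
Thus \eqref{eq:expand} gives $X_{i,T+1}\succeq\rho\,W_T+o(T)$, and (P2) follows
from~\eqref{eq:noise}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:1}}
By (P2), $X_{i,T}$ is eventually invertible, with
$\|X_{i,T}^{-1}\|=\OO(1/T)$. By~\eqref{eq:cross} with $u_t=I_tx_t$, the first
factor in~\eqref{eq:error} is $\OO(\sqrt{T(\log T)^\delta})$. Multiplying the
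two bounds proves~\eqref{eq:rate}. As $\delta<1$, it follows that
\begin{equation}\label{eq:little}
  \|\hat A_{i,T}-A_i\|_\infty=o\big(\sqrt{\log(T)/T}\big)\quad\text{a.s.}
\end{equation}
By Proposition~\ref{prop:cov}, all eigenvalues of $X_{i,T}$ eventually lie
between two positive multiples of $T$. So
$\log\lambda_{\max}(X_{i,T})/\lambda_{\min}(X_{i,T})$ is eventually at least a
positive multiple of $\log(T)/T$, and \eqref{eq:little}
implies~\eqref{eq:data}. \qed

\subsection{Proof of Corollary~\ref{cor:1}}
By (P2), $1\le|\T_{i,T}|\le T$ for all large $T$, so the claim follows
from~\eqref{eq:little}. \qed

\subsection{Proof of Theorem~\ref{thm:2}}
By~\eqref{eq:little}, each of the $k$ errors $\|\hat A_{i,T}-A_i\|_\infty$ is
eventually at most $\sqrt{\log(T)/T}$. Their maximum is
$\|\hat\theta_T-\theta\|_\infty$, and $0<\pi^*\le\pi_\infty(i)\le1$. \qed

\section{Discussion on the proof and its hypotheses}\label{sec:discussion}

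\subsection{Comparison with the earlier proof}
Proposition~\ref{prop:cov} is essentially Proposition~1 of~\cite{sayedana}. The
trace bound in (P1) and the idea of discarding the semidefinite term in (P2)
are taken from there. The two proofs differ in two respects.

First, the error bound in~\cite{sayedana} is imported
from~\cite[Theorem~1]{lai1982}. The proof of that theorem follows a quadratic
form in the inverse covariance through rank-one updates, bounds the resulting
sum by a log-determinant, and uses local martingale convergence theorems for
the cross terms and the squared noise. This work allows for badly conditioned
covariances, which Proposition~\ref{prop:cov} rules out. The two factors
in~\eqref{eq:error} can therefore be bounded separately. The remaining
difficulty is the power of the logarithm: a second moment argument gives only
$(\log T)^{1+\varepsilon}$. Working with $U_t^{\alpha/2}$ in
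Lemma~\ref{lem:scalar} divides this exponent by $\alpha/2$ and brings it below
one.

Second, the covariance bound in~\cite{sayedana} uses a separate set of tools,
namely Abel summation, the martingale strong law, and the ergodic theorem. It
also passes without proof from sums over all times to sums over the visits to
mode $i$, both for the cross terms and for $w_tw_t^\TRANS$. Here the restricted
sums are estimated directly, by the same lemma that bounds the error.

\subsection{The role of independence}
Assumptions~\ref{ass:noise} and~\ref{ass:stab} alone do not make the system
identifiable.

\begin{example}\label{ex:indep}
Take $n=1$, $k=2$, $x_0=0$, $A_1=0$, any $A_2\in\reals$, and
$P=\left[\begin{smallmatrix}1/2&1/2\\1&0\end{smallmatrix}\right]$. Let
$w_t=\varepsilon_t\Ind\{s_t=2\}$, where the $\varepsilon_t$ are i.i.d.\ uniform
signs independent of the chain. Mode~2 can be entered only from mode~1, so
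$x_t=0$ whenever $s_t=2$. Hence $x_{t+1}=w_t$ for all $t$.
Assumption~\ref{ass:noise} holds with $C=\pi_\infty(2)=1/3$, and
Assumption~\ref{ass:stab} holds because $|x_t|\le1$. The observations do not
depend on $A_2$, so no estimator of $A_2$ is consistent for all its values.
\end{example}

\section{Conclusion and Future Directions}\label{sec:conclusion}
We derived the strong consistency and the convergence rates of switched least
squares from one scalar supermartingale estimate, with a smaller power of the
logarithm than in~\cite{sayedana}. The argument relies on all eigenvalues of
$X_{i,T}$ being of the same order, so it does not replace the Lai--Wei theorem
for badly conditioned regressions. Two natural questions are whether
$(\log T)^\delta$ can be lowered to $\log\log T$ under the same assumptions,
and whether an equally short proof exists for controlled MJS with vanishing
exploration.

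\begin{thebibliography}{99}

\bibitem{costa}
O.~L.~V. Costa, M.~D. Fragoso, and R.~P. Marques, \emph{Discrete-Time Markov
Jump Linear Systems}. Springer, 2005.

\bibitem{lai1982}
T.~L. Lai and C.~Z. Wei, ``Least squares estimates in stochastic regression
models with applications to identification and control of dynamic systems,''
\emph{Ann. Statist.}, vol.~10, pp. 154--166, 1982.

\bibitem{lai1985}
T.~L. Lai and C.~Z. Wei, ``Asymptotic properties of multivariate weighted sums
with applications to stochastic regression in linear dynamic systems,'' in
\emph{Multivariate Analysis VI}. North-Holland, 1985, pp. 375--393.

\bibitem{wei1985}
C.~Z. Wei, ``Asymptotic properties of least-squares estimates in stochastic
regression models,'' \emph{Ann. Statist.}, vol.~13, pp. 1498--1508, 1985.

\bibitem{wei1987}
C.~Z. Wei, ``Adaptive prediction by least squares predictors in stochastic
regression models with applications to time series,'' \emph{Ann. Statist.},
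vol.~15, pp. 1667--1682, 1987.

\bibitem{bercu2004}
B.~Bercu, ``On the convergence of moments in the almost sure central limit
theorem for martingales with statistical applications,'' \emph{Stochastic
Process. Appl.}, vol. 111, pp. 157--173, 2004.

\bibitem{bercu2008}
B.~Bercu, P.~C\'enac, and G.~Fayolle, ``On the almost sure central limit
theorem for vector martingales: Convergence of moments and statistical
applications,'' arXiv:0812.3528, 2008.

\bibitem{sattar}
Y.~Sattar, Z.~Du, D.~Ataee Tarzanagh, L.~Balzano, N.~Ozay, and S.~Oymak,
``Identification and adaptive control of Markov jump systems: Sample complexity
and regret bounds,'' arXiv:2111.07018, 2021.

\bibitem{wang}
S.~G.~W. Wang and H.~Tyagi, ``Learning switched non-linear dynamical systems
from a single trajectory,'' arXiv:2607.23502, 2026.

\bibitem{sayedana}
B.~Sayedana, M.~Afshari, P.~E. Caines, and A.~Mahajan, ``Strong consistency and
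rate of convergence of switched least squares system identification for
autonomous Markov jump linear systems,'' arXiv:2112.10753, 2021.

\bibitem{rio}
E.~Rio, ``Moment inequalities for sums of dependent random variables under
projective conditions,'' \emph{J. Theoret. Probab.}, vol.~22, pp. 146--163,
2009.

\bibitem{robbins}
H.~Robbins and D.~Siegmund, ``A convergence theorem for non negative almost
supermartingales and some applications,'' in \emph{Optimizing Methods in
Statistics}. Academic Press, 1971, pp. 233--257.

\end{thebibliography}

\end{document}
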